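# Which coordinates of a solution to a system of dual network inequalities can be integer?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dual network inequalities; Max-algebra; Max-algebraic permanent; Positroid

**Abstract.** With a solvable system $x_i-x_j\ge b_{ij}$, $l\le x\le u$ in $n$ real variables we associate an integer matrix whose max-algebraic permanent is the least number of non-integer coordinates of a solution. Its characteristic maxpolynomial gives the greatest number of coordinates that are integer in at least one of $k$ solutions, and for $k\le n$ optimal solutions are found in $O(n^3)$ operations. We also characterise the families of sets of coordinates that can be integer simultaneously. Up to relabelling, the matroids among them are exactly the positroids.

## 1. Introduction

Let $N=\{1,\dots,n\}$, $B=(b_{ij})\in\mathbb R^{n\times n}$ and $l,u\in\mathbb R^n$. We study the system

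$$x_i-x_j\ge b_{ij}\quad(i,j\in N),\qquad l\le x\le u. \tag{1}$$

Butkovič [3] calls the first group of constraints a *system of dual network inequalities*, and asks for a solution to (1) with $x_j$ integer for all $j$ in a given set $J\subseteq N$. We call $J$ *admissible* if such a solution exists. Throughout, the set $S$ of real solutions to (1) is assumed to be non-empty.

Much is known about one prescribed set $J$. The max-algebraic algorithm of [3] tests admissibility in pseudopolynomial time, and an algorithm of Leiserson and Saxe [12] does so in strongly polynomial time. For $J=N$ see also [4]. Conforti et al. [6] give extended formulations for the mixed-integer solutions, and Zambelli [19] has recently shown that linear optimisation over them is strongly polynomial. Here we let $J$ vary, which appears not to have been done before. *How large can an admissible set be, and which families of admissible sets occur?*

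Both answers come from an integer $n\times n$ matrix $A$, defined in (2) below.

- The least number of non-integer coordinates of a solution is the max-algebraic permanent of $A$. More generally, $k$ solutions can between them make exactly $\sum_i\min\{1,k(1-\gamma_i)\}$ coordinates integer and no more, where the $\gamma_i$ are the corners of the characteristic maxpolynomial of $A$ (Theorem 3.1).
- The families of admissible sets are exactly those obtained from sortable families by taking subsets and restricting the ground set (Theorem 4.2).
- A matroid occurs if and only if it is a positroid in some ordering of its elements (Theorem 4.4).
- For systems in which all singletons are admissible, the graphs of inadmissible pairs are exactly the word-representable graphs (Theorem 4.6).

In contrast, maximising the number of integer coordinates of a max-algebraic eigenvector is NP-hard (Theorem 5.1).

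Our first step identifies the admissible sets with the 0–1 solutions of a *coflow* system in the sense of Cameron and Edmonds [5]. Min–max theorems of Dilworth and Greene–Kleitman type [9] for such systems and their relatives are due to Orlin [14], Cameron and Edmonds [5], Bessy and Thomassé [2] and Sebő [17]. The duality and rounding arguments in Theorems 2.3 and 3.1 belong to that circle of ideas. What is new is the connection with (1), the resulting max-algebraic formulas, and the classification and hardness theorems. Polynomial solvability alone, for $k=1$, can also be deduced from [19], by enclosing each $x_j$ between two integer variables and minimising the total gap.

## 2. All admissible sets

We write $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$, and extend these operations to matrices and vectors as in linear algebra. The matrix $I$ has zeros on the diagonal and $-\infty$ elsewhere. Floors and ceilings are taken entrywise, and $y(K)=\sum_{i\in K}y_i$.

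Cycles are directed and elementary. They may be loops, and they are identified with their node sets when convenient. A *cycle on $K$* is a cycle of the complete digraph on $K$. The maximum mean weight of a cycle on $N$, with arc weights $b_{ij}$, is denoted by $\lambda(B)$. If $\lambda(B)\le0$, then $B^*=(b^*_{ij})=I\oplus B\oplus\dots\oplus B^{n-1}$ has zero diagonal, and $b^*_{ij}$ is the greatest weight of a path from $i$ to $j$ for $i\ne j$. Put

$$\bar l=B^*\otimes l,\qquad \bar u_j=\min_{i\in N}(u_i-b^*_{ij})\quad(j\in N).$$

**Theorem 2.1** ([3], Theorems 2.2 and 2.3). *The inequalities $x_i-x_j\ge b_{ij}$ have a real solution if and only if $\lambda(B)\le0$. In that case the solutions are the vectors $B^*\otimes v$ with $v\in\mathbb R^n$, and $B^*\otimes v\le u$ if and only if $v\le\bar u$.*

Adding inequalities along paths shows that every $x\in S$ satisfies $x_i-x_j\ge b^*_{ij}$, and hence $l\le\bar l\le x\le\bar u$. Define $A=(a_{ij})$ and the *lengths* $r_{ij}$ by

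$$a_{ij}=\max\left\{\lceil b^*_{ij}\rceil,\ \lceil\bar l_i\rceil-\lfloor\bar u_j\rfloor\right\},\qquad r_{ij}=1-a_{ij}. \tag{2}$$

Note that $a_{ii}\ge0$, and that $A=\lceil B^*\rceil$ when the bounds are wide enough. The total length of a cycle $C$ is denoted by $r(C)$.

Each $z\in\mathbb Z^n$ gives rise to the vector

$$x(z)=B^*\otimes(l\oplus t\otimes z),\qquad\text{where } t=\min_{j\in N}(\lfloor\bar u_j\rfloor-z_j). \tag{3}$$

**Lemma 2.1.**

1. *If $x\in S$, then $a_{ij}\le\lceil x_i\rceil-\lfloor x_j\rfloor$ for all $i,j\in N$.*
2. *If $z\in\mathbb Z^n$, then $x(z)\in S$, and $x(z)_i$ is integer whenever $(A\otimes z)_i\le z_i$.*

**Proof.** 1. The integer $\lceil x_i\rceil-\lfloor x_j\rfloor$ is at least $x_i-x_j\ge b^*_{ij}$. It is at least $\lceil\bar l_i\rceil-\lfloor\bar u_j\rfloor$ because $\bar l\le x\le\bar u$.

2. The vector $v=l\oplus t\otimes z$ satisfies $l\le v\le\bar u$ and $v\le B^*\otimes v$. So $x(z)\in S$ by Theorem 2.1. We have

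$$x(z)_i=\max\Big\{\bar l_i,\ t+\max_j(b^*_{ij}+z_j)\Big\}.$$

The second term lies between $t+z_i$ and $t+(A\otimes z)_i$. If $j$ attains the minimum in (3), then $\bar l_i\le a_{ij}+\lfloor\bar u_j\rfloor=t+a_{ij}+z_j$. Therefore

$$t+z_i\le x(z)_i\le t+(A\otimes z)_i,$$

and the claim follows because $t+z_i$ is integer. ∎

**Theorem 2.2.** *For $J\subseteq N$ the following are equivalent:*

1. *$J$ is admissible.*
2. *$|J\cap C|\le r(C)$ for every cycle $C$ on $N$.*
3. *No cycle on $J$ has positive weight in $A$.*

**Proof.** 1 ⟹ 2: Let $x\in S$ be integer on $J$. Summing part 1 of Lemma 2.1 over the arcs of $C$ gives

$$|C|-r(C)\le\sum_{i\in C}(\lceil x_i\rceil-\lfloor x_i\rfloor)\le|C\setminus J|.$$

2 ⟹ 3: A cycle $C\subseteq J$ has weight $|C|-r(C)\le0$.

3 ⟹ 1: We may assume $J\neq\emptyset$. Theorem 2.1, applied to the principal submatrix of $A$ on $J$ with $v=0$, gives integers $z_i$ with $a_{ij}+z_j\le z_i$ for $i,j\in J$. Choose sufficiently negative integers $z_j$ for $j\notin J$. Then $(A\otimes z)_i\le z_i$ for all $i\in J$, and part 2 of Lemma 2.1 applies. ∎

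A digraph has a potential exactly when it has no negative cycle [16]. Hence $y\in\mathbb R^n$ satisfies

$$y(C)\le r(C)\quad\text{for every cycle $C$ on $N$} \tag{4}$$

if and only if there is a $z\in\mathbb R^n$ with

$$y_i+z_j-z_i\le r_{ij}\quad(i,j\in N). \tag{5}$$

If $y$ is integer, then $z$ can be chosen integer. Adding a constant to all coordinates of $z$ preserves (5).

**Lemma 2.2.** *If $y,z\in\mathbb R^n$ satisfy (5), then $x(\lfloor z\rfloor)_i$ is integer for every $i$ with $z_i-\lfloor z_i\rfloor<y_i$.*

**Proof.** For such an $i$ and any $j$ we have $z_j\le z_i-y_i+r_{ij}<\lfloor z_i\rfloor+r_{ij}$. Hence $\lfloor z_j\rfloor\le\lfloor z_i\rfloor+r_{ij}-1=\lfloor z_i\rfloor-a_{ij}$. Now use part 2 of Lemma 2.1. ∎

**Theorem 2.3.** *The convex hull of the incidence vectors of the admissible sets consists of all $y\ge0$ satisfying (4).*

**Proof.** One inclusion follows from Theorem 2.2. For the other, let $y\ge0$ and $z$ satisfy (5). Then $y_i\le r_{ii}\le1$. For $\theta\in[0,1)$ let $J_\theta$ be the set of those $i$ for which the fractional part of $z_i+\theta$ is less than $y_i$. By Lemma 2.2, $J_\theta$ is admissible. The set of $\theta$ with $i\in J_\theta$ has measure $y_i$, so $y$ is the average of the incidence vectors of the sets $J_\theta$. ∎

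## 3. Finding largest admissible sets

For $k\ge1$ let $\nu_k$ be the greatest size of a union of $k$ admissible sets. Equivalently, $\nu_k$ is the greatest number of coordinates that are integer in at least one of $k$ solutions to (1).

The *max-algebraic permanent* and the *characteristic maxpolynomial* of $A$ are

$$\operatorname{maper}(A)=\max_\pi\sum_{i\in N}a_{i,\pi(i)},\qquad \chi_A(\mu)=\operatorname{maper}(A\oplus\mu\otimes I),$$

where $\pi$ ranges over the permutations of $N$. There are unique reals $\gamma_1\ge\dots\ge\gamma_n$, called the *corners*, such that $\chi_A(\mu)=\sum_i\max(\mu,\gamma_i)$ for all $\mu$. The greatest corner is $\gamma_1=\lambda(A)$ [7].

**Algorithm 3.1.** MAXINT

*Input:* $B,l,u$ with $S\ne\emptyset$, and an integer $k\ge1$.

*Output:* $k$ solutions to (1) such that $\nu_k$ coordinates are integer in at least one of them.

[1] Compute $B^*$, $\bar l$, $\bar u$ and the lengths $r_{ij}$.

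[2] Put $c_{ij}:=kr_{ij}$ for $i\ne j$, and $c_{ii}:=\min(1,kr_{ii})$.

[3] Solve the assignment problem with costs $c_{ij}$, obtaining $p,q\in\mathbb Z^n$ such that $p_i+q_j\le c_{ij}$ for all $i,j$ and $\sum_i(p_i+q_i)=\min_\pi\sum_ic_{i,\pi(i)}$.

[4] For $s=0,\dots,k-1$ return $x(z^s)$, where $z^s_j:=\lfloor(q_j+s)/k\rfloor$.

**Theorem 3.1.** *If (1) is solvable, then for every $k\ge1$*

$$\nu_k=k\left(n-\chi_A\left(1-\tfrac1k\right)\right)=\sum_{i=1}^n\min\{1,\ k(1-\gamma_i)\}. \tag{6}$$

*Algorithm MAXINT is correct and uses $O(n^3+kn^2)$ arithmetic operations, comparisons and roundings.*

**Proof.** Let $m$ be the optimal value in step [3], and let $\mu=1-1/k$. Since $c_{ij}=k(1-(A\oplus\mu\otimes I)_{ij})$, we have $m=k(n-\chi_A(\mu))$. The second equality in (6) follows from the definition of the corners. It remains to show that $\nu_k=m$.

Let $U$ be a union of $k$ admissible sets, and let $\pi$ be an optimal permutation. By Theorem 2.2, each cycle $C$ of $\pi$ contains at most $kr(C)$ elements of $U$. A loop also contains at most one. So $|U\cap C|$ is at most the cost of $C$, and summing over the cycles gives $|U|\le m$.

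Now put $y=(p+q)/k$ and $z=q/k$. These vectors satisfy (5), because $p_i+q_j\le c_{ij}\le kr_{ij}$. The integers $p_i+q_i$ are at most $1$ and sum to $m$, so $y_i=1/k$ for at least $m$ indices $i$. For each such $i$ there is an $s\in\{0,\dots,k-1\}$ with $z_i+s/k$ integer. Lemma 2.2, applied to $z$ shifted by $s/k$, shows that $x(z^s)_i$ is integer. Thus $\nu_k=m$, and the output attains this value.

Step [1] takes $O(n^3)$ operations with the Floyd–Warshall algorithm. So does step [3] with the Hungarian method, which returns integer $p,q$ for integer costs [16]. Each vector in step [4] takes $O(n^2)$ operations. ∎

**Corollary 3.1.** *Suppose that (1) is solvable.*

1. *The least number of non-integer coordinates of a solution is $\operatorname{maper}(A)$.*
2. *There are $k$ solutions such that every coordinate is integer in at least one of them if and only if $\lambda(A)\le1-1/k$.*

**Proof.** Since $a_{ii}\ge0$, we have $\chi_A(0)=\operatorname{maper}(A)$, which gives part 1. By (6), $\nu_k=n$ if and only if $k(1-\gamma_1)\ge1$, which gives part 2. ∎

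**Remark 3.1.** Given weights $w\ge0$, one can maximise $\sum_iw_i(p_i+q_i)$ subject to $p_i+q_j\le r_{ij}$. This is the dual of a transportation problem, so an integer optimum can be found in strongly polynomial time [16]. By (5), its value bounds the weight of every admissible set. We have $p_i+q_i\le1$, and by Lemma 2.2 the vector $x(q)$ is integer wherever equality holds. So $x(q)$ is integer on an admissible set of maximum weight.

**Example 3.1.** Let $l=(0,0,0,0)^{\mathrm T}$, $u=(5,5,5,5)^{\mathrm T}$ and

$$B=B^*=\begin{pmatrix}0&-1.6&-1.8&-2.4\\0.2&0&-1.6&-2.2\\0.4&0.2&0&-0.6\\0.7&0.5&0.3&0\end{pmatrix},\quad\text{so that}\quad A=\begin{pmatrix}0&-1&-1&-2\\1&0&-1&-2\\1&1&0&0\\1&1&1&0\end{pmatrix}.$$

The maximal admissible sets are $\{1,2,4\}$, $\{1,3\}$ and $\{2,3\}$. Here $\chi_A(\mu)=\max(4\mu,2\mu+1,1)$, with corners $\frac12,\frac12,0,0$. Hence $\nu_1=3$, attained by $(0,1,1.5,2)^{\mathrm T}$. Adding the solution $(0,0.5,1,1.5)^{\mathrm T}$ attains $\nu_2=4$.

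## 4. The families that occur

A family $\mathcal J$ of subsets of $N$ is *realisable* if it is the family of admissible sets of a solvable system (1) with variables indexed by $N$.

Let $\mathcal F$ be a family of $d$-element subsets of a linearly ordered set $E$ of size $m$. It is *sortable* [18] if it is closed under the following operation: merge two members into a list $e_1\le e_2\le\dots\le e_{2d}$, and form the sets $\{e_1,e_3,\dots\}$ and $\{e_2,e_4,\dots\}$.

For $0\le t\le m$ let $h_t(F)$ be the number of elements of $F$ among the first $t$ elements of $E$. Sorting replaces two vectors $h,h'$ by $\lceil(h+h')/2\rceil$ and $\lfloor(h+h')/2\rfloor$. The sets closed under these two operations have a known description.

**Theorem 4.1** ([11]; [13], Section 5.5). *A non-empty family of $d$-element subsets of $E$ is sortable if and only if, for some integers $g_{st}$, it consists of all $d$-element sets $F$ with $h_t(F)-h_s(F)\le g_{st}$ for $0\le s,t\le m$.*

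**Theorem 4.2.** *For a non-empty family $\mathcal J$ of subsets of $N$ the following are equivalent:*

1. *$\mathcal J$ is realisable.*
2. *There is a sortable family $\mathcal F$ on a finite ordered set $E\supseteq N$ such that $\mathcal J$ consists of the subsets of $N$ contained in a member of $\mathcal F$.*
3. *There is a finite digraph $D$ with integer arc lengths, whose nodes include $N$, such that $\mathcal J$ consists of the sets $J\subseteq N$ for which every cycle $C$ of $D$ has length at least $|J\cap C|$.*

*Given $D$, a system realising $\mathcal J$ can be constructed in polynomial time.*

**Proof.** 1 ⟹ 2: Let $L=1+\max_{i,j}|r_{ij}|$. Form $E$ from $1<2<\dots<n$ by inserting a block of $2L$ new elements after each $i\in N$. For $F\subseteq E$ let $y^F$ be the incidence vector of $F\cap N$, and put

$$z^F_i=|\{e\in F:e\le i\}|-iL\quad(i\in N).$$

Let $\mathcal F$ consist of the sets $F$ of size $nL$ for which $y^F,z^F$ satisfy (5). For each of them $F\cap N$ is admissible, by Theorem 2.2.

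Conversely, let $J$ be admissible with incidence vector $y$, and let $z\in\mathbb Z^n$ satisfy (5). Then $|z_i-z_j|\le L-1$ for all $i,j$. So, with indices modulo $n$,

$$m_i=L+z_{i+1}-y_{i+1}-z_i$$

lies between $0$ and $2L$. For each $i$, add to $J$ any $m_i$ elements of the block after $i$. The resulting set $F$ has $nL$ elements, and $z^F-z$ is a constant vector. Hence $F\in\mathcal F$.

Finally, $z^F_i-y^F_i=|\{e\in F:e<i\}|-iL$. Each inequality in (5) therefore bounds a difference $h_t(F)-h_s(F)$, and $\mathcal F$ is sortable by Theorem 4.1.

2 ⟹ 3: Let $g_{st}=\max_{F\in\mathcal F}(h_t(F)-h_s(F))$. The inequalities $h_t-h_s\le g_{st}$ imply $0\le h_t-h_{t-1}\le1$ and $h_m-h_0=d$. By Theorem 4.1, their integer solutions are the vectors $h(F)$ with $F\in\mathcal F$, up to an additive constant.

Let $D$ have the nodes of $N$ and further nodes $v_0,\dots,v_m$, with an arc $v_s\to v_t$ of length $g_{st}$ for all $s\ne t$. If $j\in N$ is the $t$th element of $E$, add arcs $v_t\to j\to v_{t-1}$ of length $0$.

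A set $J$ lies in a member of $\mathcal F$ if and only if the inequalities remain solvable in integers after adding $h_{t-1}-h_t\le-1$ for every position $t$ of an element of $J$. This holds if and only if $D$ has no negative cycle after the arc leaving each node of $J$ is shortened by $1$. That is the condition in statement 3.

3 ⟹ 1: Since $\mathcal J\neq\emptyset$, $D$ has no negative cycle. Adding sufficiently long arcs does not change $\mathcal J$, so we may assume that $D$ is complete. Let $N'=\{j:\{j\}\in\mathcal J\}$; every member of $\mathcal J$ lies in $N'$. Let $\delta_{ij}$ be the distance in $D$ between distinct $i,j\in N'$. In the next two claims, cycles have at least two nodes.

(a) Every cycle $C$ on $N'$ has $\delta(C)\ge1$.

(b) A set $J\subseteq N'$ belongs to $\mathcal J$ if and only if $\delta(C)\ge|C|$ for every cycle $C$ on $J$.

A closed walk in $D$ decomposes into cycles, so its length is at least the number of its visits to any fixed member of $\mathcal J$. This gives (a) and the "only if" part of (b). For the "if" part, a cycle of $D$ that violates the condition for $J\subseteq N'$ meets $J$ in at least two nodes. Omitting its other nodes gives a cycle $C$ on $J$ with $\delta(C)<|C|$.

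On $N'$ put $b_{ii}=0$ and $b_{ij}=1/n-\delta_{ij}$ for $i\ne j$. By (a), $\lambda(B)\le0$. An elementary path has at most $n-1$ arcs, so the triangle inequality gives

$$-\delta_{ij}<b^*_{ij}<1-\delta_{ij}\quad(i\ne j).$$

With sufficiently wide bounds the system is solvable, $a_{ii}=0$, and $r_{ij}=\delta_{ij}$ for $i\ne j$. By (b) and Theorem 2.2, its admissible sets are the members of $\mathcal J$. For each $j\in N\setminus N'$ add a variable with $l_j=u_j=\frac12$, linked to the others only by redundant inequalities. All the numbers used can be chosen of polynomial size. ∎

A natural way to find a heavy admissible set is to scan the coordinates in order of decreasing weight, adding each one if the set remains admissible. This greedy method is optimal for all non-negative weights precisely when the admissible sets are the independent sets of a matroid [16]. In Example 3.1 they are not. We now determine which matroids can occur.

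A matroid of rank $d$ on $\{1,\dots,n\}$ is a *positroid* [15] if it is represented by the columns of a real $d\times n$ matrix whose maximal minors are all non-negative. Write $[j,i]$ for the cyclic interval $\{j,j+1,\dots,i\}$, with indices modulo $n$. We use the following criterion, which goes back to Lam and Postnikov.

**Theorem 4.3** ([1], Section 5). *A matroid of rank $d$ on $N$ is a positroid if and only if the convex hull of the incidence vectors of its bases can be described by $y(N)=d$ and upper bounds on sums $y([j,i])$.*

System (1) involves no ordering of the variables. The proof below obtains one from the permanent.

**Theorem 4.4.** *The family of independent sets of a matroid on $N$ is realisable if and only if the matroid is a positroid in some ordering of $N$.*

**Proof.** "If": By Theorem 4.3, the bases are the $d$-element sets satisfying certain bounds on cyclic intervals. Given $|F|=d$, each of these is a bound on some $h_t(F)-h_s(F)$. So the bases form a sortable family, and Theorem 4.2 applies with $E=N$.

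"Only if": By statement 3 of Theorem 4.2, the restriction of a realisable family to a subset of $N$ is realisable. A direct sum of positroids, ordered one after another, is a positroid, as a block diagonal matrix shows. One-element matroids are positroids. We may therefore assume that the matroid is connected and $n\ge2$.

Let $\pi$ attain $\operatorname{maper}(A)$. By Corollary 3.1 the rank is $d=\sum_ir_{i,\pi(i)}$. For any basis $F$, summing over the cycles $C$ of $\pi$ gives

$$d=\sum_C|F\cap C|\le\sum_Cr(C)=d.$$

So $|F\cap C|=r(C)$ for every basis $F$ and every cycle $C$ of $\pi$. A set that meets all bases in the same number of elements is a union of components of the matroid. Hence $\pi$ is a single cycle. Renumber $N$ so that $\pi(i)=i+1$ modulo $n$.

Let $C_{ji}$ be the cycle $j\to j+1\to\dots\to i\to j$, a loop if $i=j$. We claim that the convex hull of the bases is given by

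$$y\ge0,\qquad y(N)=d,\qquad y([j,i])\le r(C_{ji})\quad(i,j\in N). \tag{7}$$

The bases satisfy (7) by Theorem 2.2. Conversely, let $y$ satisfy (7). The numbers $y_t-r_{t,t+1}$ sum to zero, so there is a $z$ with $z_t-z_{t+1}=y_t-r_{t,t+1}$ for all $t$ modulo $n$. Adding these equations over $t\in[j,i]\setminus\{i\}$ gives

$$y_i+z_j-z_i=y([j,i])-r(C_{ji})+r_{ij}\le r_{ij}.$$

Thus (5) holds, and by Theorem 2.3 $y$ is a convex combination of incidence vectors of independent sets. As $y(N)=d$, all those with a positive coefficient are bases. This proves the claim.

Given $y(N)=d$, the condition $y_i\ge0$ is equivalent to $y([i+1,i-1])\le d$. So (7) has the form required in Theorem 4.3. ∎

For example, every uniform matroid is realisable. The Fano matroid is not, since it has no real representation. Although the matroids that occur are now known, the systems that produce them are hard to recognise.

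**Theorem 4.5.** *It is coNP-complete to decide whether the admissible sets of a solvable system (1) with rational data form a matroid.*

**Proof.** Two sets violating the augmentation axiom can be checked in polynomial time by Theorem 2.2, so the problem is in coNP.

The following problem is NP-complete ([8], problem GT54). Given an acyclic digraph, nodes $s\ne t$ and disjoint pairs of nodes, decide whether some $s$–$t$ path contains at most one node of each pair. Call such a path *good*. After adding isolated nodes, we may assume that every node $v$ has a partner $\bar v$.

Construct a digraph $D$, with parallel arcs allowed, whose node set $N$ has two nodes $v',v''$ for each $v$. Its arcs are:

- $v'\to v''$, of length $2$, for each $v$;
- $v''\to w'$, of length $0$, for each original arc $v\to w$;
- the *cross arcs* $v''\to\bar v'$, of length $-1$;
- the *return arc* $t''\to s'$, of length $-1$.

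Let $\mathcal J$ be the family defined by $D$ as in Theorem 4.2. Each *quadruple* $\{v',v'',\bar v',\bar v''\}$ carries a cycle of length $2$, so members of $\mathcal J$ have at most two elements in each quadruple.

Let $J$ be any set with this property, and let $C$ be any other cycle, with $2m$ nodes and $c$ cross arcs. Its length is at least $2m-c-1$. Its cross arcs lie in distinct quadruples, each contained in $C$, so $|J\cap C|\le2m-2c$. Thus $C$ imposes no further restriction if $c\ge1$. If $c=0$, then $C$ is a doubled $s$–$t$ path closed by the return arc, and its length is $2m-1$.

So $\mathcal J$ consists of the sets that have at most two elements in each quadruple and contain no doubled $s$–$t$ path. By Theorem 4.2, a system realising $\mathcal J$ can be constructed in polynomial time.

If there is no good path, then $\mathcal J$ is a partition matroid. Conversely, suppose that $\mathcal J$ is a matroid. The set of all nodes $v'$ belongs to $\mathcal J$, so every basis has exactly two elements in each quadruple. Hence $\mathcal J$ is the direct sum of its restrictions to the quadruples. A doubled good path would meet each quadruple in an independent set without being independent itself. So no good path exists. ∎

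We finally consider pairs of coordinates. If all singletons are admissible, the *conflict graph* of (1) is the graph on $N$ whose edges are the inadmissible pairs.

A graph is *word-representable* if there is a word containing each vertex as a letter, in which two distinct letters alternate exactly when they are adjacent. By [10], this holds if and only if the graph has a *semi-transitive* orientation. This is an acyclic orientation in which every directed path with adjacent ends spans a clique.

**Theorem 4.6.** *A graph on $N$ is the conflict graph of a system (1) in which all singletons are admissible if and only if it is word-representable.*

**Proof.** "If": Take a semi-transitive orientation. Give each arc length $0$, and add its reverse with length $1$. Every cycle has length at least $1$, so Theorem 4.2 yields a system in which all singletons are admissible. A pair is inadmissible exactly when it lies on a cycle of length $1$. Every edge lies on such a cycle. Conversely, such a cycle consists of a directed path of the orientation and one reversed arc, so it spans a clique.

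"Only if": By Theorem 2.2, every cycle has $r(C)\ge1$, and $ij$ is an edge exactly when $r_{ij}+r_{ji}=1$. Take an integer $z$ satisfying (5) with $y=0$. The numbers $r'_{ij}=r_{ij}+z_i-z_j$ are non-negative integers and give the same cycle lengths as $r$. Orient each edge from $i$ to $j$ if $r'_{ij}=0$; then $r'_{ji}=1$. This orientation is acyclic, since no cycle has length $0$. A directed path with adjacent ends closes to a cycle of length $1$, so all pairs of its nodes are inadmissible. ∎

Thus, by [10], every 3-colourable graph is a conflict graph, whereas the wheel with five spokes is not.

## 5. A note on an application

In the multiprocessor model of [3], a real matrix $M$ determines the starting times of successive stages through $x(s+1)=M\otimes x(s)$. Let $\lambda=\lambda(M)$. A *subeigenvector*, that is a solution to $M\otimes x\le\lambda\otimes x$, is a choice of initial times for which consecutive starts of each processor are at most $\lambda$ apart. For an *eigenvector*, where equality holds, they are exactly $\lambda$ apart.

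Suppose that as many processors as possible should first start at integer times, for instance on the hour. For subeigenvectors within given bounds this is system (1) with $b_{ij}=m_{ij}-\lambda$. If that system is solvable, Algorithm MAXINT finds a best choice in $O(n^3)$ operations. For eigenvectors the problem is hard, even without bounds.

**Theorem 5.1.** *It is NP-hard to maximise the number of integer coordinates of an eigenvector of $M$, even if $\lambda(M)=0$ and all entries of $M$ lie in $\{-2,-1,0,\frac12\}$.*

**Proof.** We reduce from the maximum cut problem [8] in a graph $(V,E)$. Take a primary coordinate $x_v$ for each $v\in V$. Take also secondary coordinates, intended to have the following values:

- $x_v+\frac12$, for each $v\in V$;
- $x_v$, $x_w$ and two copies of $\max(x_v,x_w)+\frac12$, for each edge $vw$.

The block of $M$ on $V\times V$ has $0$ on the diagonal and $-1$ elsewhere. Each secondary row has the entries $0$ or $\frac12$ prescribed by its formula, in the corresponding primary columns. All other entries are $-2$. A cycle enters a secondary node with weight $-2$ and leaves it with weight at most $\frac12$, so $\lambda(M)=0$.

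Let $M\otimes x=x$ and $\xi=\max_{v\in V}x_v$. Then $x_v\ge\xi-1$ for all $v\in V$. The greatest secondary coordinate $\eta$ satisfies $\eta\le\max(\xi+\frac12,\eta-2)$, so $\eta\le\xi+\frac12$. Hence an entry $-2$ never attains the maximum in a row of $M\otimes x$, and the secondary coordinates have their intended values. Conversely, any primary coordinates that differ by at most $1$ extend in this way to an eigenvector.

Of the two coordinates belonging to a vertex, at most one is integer. Of the four belonging to an edge $vw$, at most three are integer if exactly one of $x_v,x_w$ is integer, and at most two otherwise. All these bounds are attained when every $x_v$ lies in $\{0,\frac12\}$. The optimum is therefore $|V|+2|E|$ plus the size of a maximum cut. ∎
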